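\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tn}{\widetilde{\nabla}}
\newcommand{\V}{V_{\psi}}

\title[Optimal Mirror Descent with Inexact Subgradients]{Optimal Lipschitz-Free Mirror Descent for Relatively Strongly Convex Functions under Absolute and Relative Inexactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately a non-smooth, relatively $\mu$-strongly convex function can be minimized from $N$ inexact subgradients. If the errors have norm at most $\Delta>0$ and the observed vectors have norm at most $B>\Delta$, then the best worst-case accuracy of a deterministic method is
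\[
\frac{\Delta^2}{2\mu}+\frac{\pi^2B^2}{2\mu N}+\mathcal{O}(N^{-4/3}).
\]
The last iterate of mirror descent attains it for every norm and prox-function, with step sizes that depend only on $\mu$ and $N$. The same expansion holds for relative errors of level $\alpha\in(0,1/2)$, with $\Delta=\alpha B/(1-\alpha)$. This improves the estimates of Alkousa and Stonyakin, whose error floor is $\Delta^2/\mu$. The upper bounds follow from inequalities that need no Lipschitz continuity. We also give horizon-free estimates in which the harmonic mean of the squared subgradient norms replaces their arithmetic mean.
\end{abstract}

\maketitle

\section{Introduction}

The subgradient method and its non-Euclidean version, mirror descent \cite{NY,BT}, are the basic tools of non-smooth convex optimization. On Lipschitz continuous and strongly convex functions, a weighted average of their iterates converges at the optimal rate $\mathcal{O}(1/N)$ \cite{LSB,NL}. With horizon-dependent step sizes, the last iterate of the subgradient method does so too \cite{JNN}. In the Euclidean case with exact subgradients of norm at most $M$, Zhu, Zhang and Xia \cite{ZZX} recently obtained the accuracy $(\pi^2/8+o(1))M^2/(\mu N)$ by averaging with sine weights.

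A Lipschitz constant may be unavailable or pessimistic, and several works avoid it. Levy \cite{Levy} bounded the error of a Euclidean method by a harmonic mean of the observed squared norms, up to a logarithmic factor. Grimmer and Li \cite{GL} treated general weights and subgradients that grow with the objective gap.

When the subgradients contain deterministic errors of size $\Delta$, convergence stops at a positive level, which we call the error floor. Inexact oracles for strongly convex problems were studied in \cite{DGN}. For smooth unconstrained Euclidean problems, gradient descent has the floor $\Delta^2/(2\mu)$; see, e.g., \cite{AjSt}. The proof rests on the descent lemma, which fails for non-smooth functions. For non-smooth problems without strong convexity, G\"osgens and Van Parys \cite{GVP} found nearly matching bounds under a total budget on the errors.

The closest work to ours is that of Alkousa and Stonyakin \cite{AS}. They proved Lipschitz-free estimates for mirror descent on relatively $\mu$-strongly convex functions, with exact and with inexact subgradients. If the observed vectors have norm at most $B$, their estimate for absolute errors becomes
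\begin{equation}\label{old}
f(\widehat x)-f(x_*)\le \frac{\Delta^2}{\mu}+\frac{4B^2}{\mu(N+1)}.
\end{equation}
Their proof spends half of the strong convexity on absorbing the errors. Spending a fraction $\sigma$ instead gives $\frac{\Delta^2}{2\sigma\mu}+\frac{2B^2}{(1-\sigma)\mu(N+1)}$, whose minimum over $\sigma$ is $\frac{1}{2\mu}\big(\Delta+\frac{2B}{\sqrt{N+1}}\big)^2$. Thus \eqref{old} never certifies the accuracy $\Delta^2/(2\mu)+\varepsilon$ for small $\varepsilon$, and the tuned version needs a number of iterations of order $\varepsilon^{-2}$.

In this paper, we show that order $\varepsilon^{-1}$ suffices, and we find the exact constant. Our main result (Theorem~\ref{thm:last}) implies that, for $\Delta\le B$, mirror descent with explicit step sizes satisfies
\begin{equation}\label{new}
f(x_{N+1})-f(x_*)\le \frac{\Delta^2}{2\mu}+\frac{\pi^2B^2}{2\mu N}.
\end{equation}
For fixed $0<\Delta<B$, no deterministic method improves either constant in \eqref{new}, even if it also receives exact function values (Theorem~\ref{thm:lower}). Both results extend to relative errors. In addition, we replace the arithmetic means in the estimates of \cite{AS} by harmonic means, without knowing $N$ (Theorems~\ref{thm:exact} and~\ref{thm:avg}).

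Our analysis of inexact subgradients uses the moving reference point of Zamani and Glineur \cite{ZG}, which Liu and Zhou \cite{LZ} carried over to mirror descent. What we add is the following observation. Moving the reference point releases a negative quadratic term, from both the objective and the prox-function, and this term is exactly large enough to absorb the errors at the optimal floor.

Section~\ref{sec:basics} fixes the setting. Sections~\ref{sec:exact} and~\ref{sec:inexact} treat exact and inexact subgradients, respectively, and Section~\ref{sec:lower} contains the lower bounds.

\section{Fundamentals}\label{sec:basics}

Let $\mathbf E$ be a finite-dimensional space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $Q\subset\mathbf E$ be closed and convex, possibly unbounded. Fix a closed, differentiable, $1$-strongly convex prox-function $\psi$ on $Q$. Its Bregman divergence satisfies
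\begin{equation}\label{breg}
\V(y,x):=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\ge\tfrac12\|y-x\|^2,\quad x,y\in Q.
\end{equation}
We study the problem
\begin{equation}\label{prob}
\min_{x\in Q}f(x),
\end{equation}
where $f$ is relatively $\mu$-strongly convex with $\mu>0$. This means that at each $x\in Q$ there is a subgradient $\nabla f(x)$ with
\begin{equation}\label{rsc}
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\mu\V(y,x),\quad y\in Q.
\end{equation}
We write $x_*$ for the solution of \eqref{prob}, and put $F(x)=f(x)-f(x_*)$.

We need two standard facts.

\begin{lemma}\label{lem:segment}
Let $p,x\in Q$, $\theta\in[0,1]$ and $p^+=(1-\theta)p+\theta x$. Then
\begin{align}
F(p^+)&\le(1-\theta)F(p)+\theta F(x)-\tfrac{\mu}{2}\theta(1-\theta)\|x-p\|^2,\label{segF}\\
\V(p^+,x)&\le(1-\theta)\V(p,x)-\tfrac12\theta(1-\theta)\|x-p\|^2.\label{segV}
\end{align}
\end{lemma}

\begin{proof}
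Write \eqref{rsc} at $p^+$ for $y=p$ and for $y=x$, use \eqref{breg}, and add the results with weights $1-\theta$ and $\theta$. This gives \eqref{segF}. The same argument for the relatively $1$-strongly convex function $\V(\cdot,x)$ gives \eqref{segV}.
\end{proof}

\begin{lemma}[see \cite{BT}]\label{lem:mirror}
Let $x\in Q$, $v\in\mathbf E^*$, $\gamma>0$, and let $x^+$ minimize $\gamma\langle v,\cdot\rangle+\V(\cdot,x)$ over $Q$. Then, for every $p\in Q$,
\[
\V(p,x^+)\le\V(p,x)-\gamma\langle v,x-p\rangle+\tfrac{\gamma^2}{2}\|v\|_*^2 .
\]
\end{lemma}

\begin{proof}
The optimality condition for $x^+$ can be written as
\[
\gamma\langle v,x^+-p\rangle\le\V(p,x)-\V(p,x^+)-\V(x^+,x).
\]
Add to it $\gamma\langle v,x-x^+\rangle\le\frac{\gamma^2}{2}\|v\|_*^2+\V(x^+,x)$, which follows from \eqref{breg}.
\end{proof}

\section{Lipschitz-free mirror descent with exact information}\label{sec:exact}

All our upper bounds concern Algorithm~\ref{alg}. There $\tn f(x)$ is the vector returned by the oracle, and in this section $\tn f=\nabla f$.

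\begin{algorithm}[ht]
\caption{Mirror descent.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_1\in Q$ and a rule for the step sizes.
\FOR{$k=1,\ldots,N$}
\STATE Receive $\tn f(x_k)$ and choose $\gamma_k>0$.
\STATE $x_{k+1}=\arg\min_{x\in Q}\{\gamma_k\langle\tn f(x_k),x\rangle+\V(x,x_k)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $G_k=\|\nabla f(x_k)\|_*$. We assume $G_k>0$, since otherwise $x_k=x_*$. For $\gamma_k=\frac{2}{\mu(k+1)}$, Theorem~3.1 of \cite{AS} bounds the error of a weighted average by the second expression in \eqref{exact} below. An elementary change of the step sizes keeps that estimate and adds a harmonic one.

\begin{theorem}\label{thm:exact}
Let $\tau_1=1$, $E_1=G_1^2$, $\widehat x_1=x_1$, and for $k\ge2$ let
\begin{gather*}
\tau_k=\min\Big\{1,\frac{E_{k-1}}{2G_k^2}\Big\},\qquad E_k=(1-\tau_k)E_{k-1}+\tau_k^2G_k^2,\\
\widehat x_k=(1-\tau_k)\widehat x_{k-1}+\tau_kx_k .
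\end{gather*}
Then Algorithm~\ref{alg} with $\gamma_k=\tau_k/\mu$ satisfies, for every $N\ge1$,
\begin{equation}\label{exact}
F(\widehat x_N)\le\min\left\{\frac{2}{\mu\sum_{k=1}^NG_k^{-2}},\ \frac{2}{\mu N(N+1)}\sum_{k=1}^N\frac{kG_k^2}{k+1}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:mirror} with $p=x_*$ and \eqref{rsc} give
\[
\tau_kF(x_k)+\mu\V(x_*,x_{k+1})\le(1-\tau_k)\mu\V(x_*,x_k)+\frac{\tau_k^2G_k^2}{2\mu}.
\]
By convexity and induction, $F(\widehat x_k)+\mu\V(x_*,x_{k+1})\le E_k/(2\mu)$. It remains to bound $E_N$.

Let $k\ge2$. If $\tau_k<1$, then $E_k=E_{k-1}(1-E_{k-1}/(4G_k^2))$. If $\tau_k=1$, then $E_k=G_k^2\le E_{k-1}/2$. In both cases $1/E_k\ge1/E_{k-1}+1/(4G_k^2)$, which proves the first bound.

Next, $\tau_k$ minimizes $(1-\tau)E_{k-1}+\tau^2G_k^2$ over $\tau\in[0,1]$. Comparison with $\tau=2/(k+1)$ gives
\[
k(k+1)E_k\le(k-1)kE_{k-1}+\frac{4kG_k^2}{k+1}.
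\]
Summing over $k\ge2$ and using $E_1=G_1^2$ proves the second bound.
\end{proof}

\begin{remark}
The first expression in \eqref{exact} is governed by the smallest observed norms and the second by the largest, so their ratio can be arbitrarily small. This compares two formulas for the same norms; different step sizes produce different trajectories. Weighting by inverse squared norms is Levy's idea \cite{Levy}. His Euclidean estimate contains the extra factor $1+\log(M^2\sum_kG_k^{-2})$, where $M$ is a Lipschitz constant. The link between step sizes and averaging weights is the one studied in \cite{GL}. We do not improve the Euclidean worst-case constant of \cite{ZZX} for exact subgradients.
\end{remark}

\section{Lipschitz-free mirror descent with inexact information}\label{sec:inexact}

From now on the oracle may be inexact. We put
\[
A_k=\|\tn f(x_k)-\nabla f(x_k)\|_*,\qquad B_k=\|\tn f(x_k)\|_* .
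\]
As in \cite{AS}, \emph{absolute inexactness} means $\|\tn f-\nabla f\|_*\le\Delta$ on $Q$, and \emph{relative inexactness} means $\|\tn f-\nabla f\|_*\le\alpha\|\nabla f\|_*$ on $Q$ with $\alpha\in[0,1)$. For $\gamma_k=\frac{4}{\mu(k+1)}$ and $\widehat x=\frac{2}{N(N+1)}\sum_kkx_k$, Theorem~4.1 of \cite{AS} gives, in the absolute model,
\begin{equation}\label{oldabs}
F(\widehat x)\le\frac{\Delta^2}{\mu}+\frac{4}{\mu N(N+1)}\sum_{k=1}^N(\Delta+G_k)^2 .
\end{equation}
In the relative model with $G_k\le M$, it gives the floor $\alpha^2M^2/\mu$.

Both theorems of this section follow from one inequality.

\begin{lemma}\label{lem:step}
Suppose that $\gamma_k=J/(\mu P)$ with $J>0$ and $P\in(0,1]$. Let $p\in Q$, $\theta\in[0,1]$, $p^+=(1-\theta)p+\theta x_k$ and $d=\|x_k-p\|$. Then
\begin{align*}
&(1-P)F(p^+)+\mu P\,\V(p^+,x_{k+1})+\big[(1-\theta)J-\theta(1-P)\big]F(x_k)\\
&\quad\le(1-\theta)\big[(1-P+J)F(p)+\mu(P-J)\V(p,x_k)\big]\\
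&\qquad+(1-\theta)\Big[JA_kd-\frac{\mu\theta}{2}d^2\Big]+\frac{J^2B_k^2}{2\mu P}.
\end{align*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mirror} at the point $p^+$. Since $x_k-p^+=(1-\theta)(x_k-p)$, inequality \eqref{segV} yields
\begin{align*}
\mu P\,\V(p^+,x_{k+1})\le{}&\mu P(1-\theta)\Big[\V(p,x_k)-\frac{\theta}{2}d^2\Big]\\
&-(1-\theta)J\langle\tn f(x_k),x_k-p\rangle+\frac{J^2B_k^2}{2\mu P}.
\end{align*}
By \eqref{rsc},
\[
\langle\tn f(x_k),x_k-p\rangle\ge F(x_k)-F(p)+\mu\V(p,x_k)-A_kd .
\]
Substitute this, and add \eqref{segF} multiplied by $1-P$.
\end{proof}

Given numbers $0=P_0<P_1<\dots<P_N\le1$ and $\theta_k\in[0,1]$, we use the notation
\begin{equation}\label{pot}
\begin{gathered}
w_k=P_k-P_{k-1},\qquad p_0=x_*,\qquad p_k=(1-\theta_k)p_{k-1}+\theta_kx_k,\\
U_k=(1-P_k)F(p_k)+\mu P_k\V(p_k,x_{k+1}).
\end{gathered}
\end{equation}
Thus $U_0=0$ and $U_k\ge0$. The points $p_k$ occur only in the proofs.

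The following theorem is our main result.

\begin{theorem}\label{thm:last}
Let $N\ge1$, $h=\frac{\pi}{2(N+2)}$ and $P_k=\sin^2(kh)$. Run Algorithm~\ref{alg} with
\begin{equation}\label{steps}
\gamma_k=\frac{w_k}{\mu P_k}=\frac1\mu\left(1-\frac{\sin^2((k-1)h)}{\sin^2(kh)}\right).
\end{equation}
Put $c_k=\frac{w_k^2}{P_k(1-P_k)}$ for $k\le N$, and $c_{N+1}=1-P_N$. Then, for arbitrary errors,
\begin{equation}\label{last}
F(x_{N+1})\le\frac{1}{2\mu}\left(\sum_{k=1}^Nw_kA_k^2+\sum_{k=1}^Nc_kB_k^2+c_{N+1}G_{N+1}^2\right),
\end{equation}
where
\begin{equation}\label{sums}
\sum_{k=1}^Nw_k=1-c_{N+1},\qquad\sum_{k=1}^{N+1}c_k\le\frac{\pi^2}{N+2}.
\end{equation}
In particular, if $A_k\le A$ and $B_k\le B$ for $k\le N+1$, where $A\le B$, then
\begin{equation}\label{lastAB}
f(x_{N+1})-f(x_*)\le\frac{A^2}{2\mu}+\frac{\pi^2B^2}{2\mu N}.
\end{equation}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:step} with $p=p_{k-1}$, $P=P_k$, $J=w_k$ and
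\[
\theta=\theta_k=\frac{w_k}{1-P_{k-1}},\qquad\text{so that}\qquad1-\theta_k=\frac{1-P_k}{1-P_{k-1}}.
\]
The coefficient of $F(x_k)$ vanishes, and the first bracket on the right equals $U_{k-1}$. The second bracket satisfies
\[
w_kA_kd-\frac{\mu\theta_k}{2}d^2\le\frac{w_k^2A_k^2}{2\mu\theta_k}=(1-P_{k-1})\frac{w_kA_k^2}{2\mu}.
\]
Dividing by $1-P_k>0$, we obtain
\begin{equation}\label{tele}
\frac{U_k}{1-P_k}\le\frac{U_{k-1}}{1-P_{k-1}}+\frac{w_kA_k^2+c_kB_k^2}{2\mu}.
\end{equation}
Now let $d=\|x_{N+1}-p_N\|$. By \eqref{rsc} and \eqref{breg},
\begin{align*}
F(x_{N+1})&\le F(p_N)+G_{N+1}d-\mu\V(p_N,x_{N+1})\\
&=\frac{U_N}{1-P_N}+G_{N+1}d-\frac{\mu\V(p_N,x_{N+1})}{1-P_N}
\le\frac{U_N}{1-P_N}+\frac{c_{N+1}G_{N+1}^2}{2\mu}.
\end{align*}
Together with the sum of \eqref{tele} over $k$, this proves \eqref{last}.

The identity in \eqref{sums} is clear. For the inequality, put $n=N+2$, so that $2h=\pi/n$. Since $w_k=\sin h\,\sin((2k-1)h)$ and $P_k(1-P_k)=\frac14\sin^2(2kh)$,
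\[
c_k=4\sin^2h\,\Big(\cos h-\sin h\,\cot\frac{k\pi}{n}\Big)^2,\qquad k\le N.
\]
For $k=N+1$ the cotangent is negative, so the right-hand side is at least $\sin^2(2h)=c_{N+1}$. The classical identities
\[
\sum_{k=1}^{n-1}\cot\frac{k\pi}{n}=0,\qquad\sum_{k=1}^{n-1}\cot^2\frac{k\pi}{n}=\frac{(n-1)(n-2)}{3}
\]
therefore give
\[
\sum_{k=1}^{N+1}c_k\le4h^2\Big(n-1+\frac{h^2n^2}{3}\Big)=\frac{\pi^2}{n^2}\Big(n-1+\frac{\pi^2}{12}\Big)\le\frac{\pi^2}{n}.
\]

Finally, under the last assumptions of the theorem, $G_{N+1}\le A+B$. As $c_{N+1}\le\pi^2/n^2$, we get from \eqref{last} and \eqref{sums} that
\[
2\mu F(x_{N+1})\le A^2+\frac{\pi^2B^2}{n}+\frac{2\pi^2AB}{n^2}\le A^2+\pi^2B^2\frac{N+4}{(N+2)^2}.
\]
Since $N(N+4)\le(N+2)^2$, this gives \eqref{lastAB}.
\end{proof}

\begin{remark}
The step sizes \eqref{steps} use neither the level nor the type of the errors. If $\|\nabla f\|_*\le M$, then \eqref{lastAB} holds with $(A,B)=(\Delta,M+\Delta)$ in the absolute model, and with $(A,B)=(\alpha M,(1+\alpha)M)$ in the relative model, for all $\Delta\ge0$ and $\alpha\in[0,1)$. Both floors of \cite{AS} are thus halved. Moreover, \eqref{segF} with $p=x_*$ and $\theta\to0$ gives $F(x)\ge\frac\mu2\|x-x_*\|^2$, whence
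\[
\|x_{N+1}-x_*\|\le\frac1\mu\sqrt{A^2+\frac{\pi^2B^2}{N}}.
\]
\end{remark}

The schedule \eqref{steps} depends on $N$. This is natural for a last iterate, since predetermined horizon-free schedules lose a logarithmic factor even without errors \cite{deFeo}. With averaging, the horizon is not needed, and the weights can be adapted to the observed norms.

\begin{theorem}\label{thm:avg}
Let $q>1$, and let $\lambda_k>0$ be weights that may depend on the first $k$ replies of the oracle. Put $\Lambda_k=\sum_{j\le k}\lambda_j$, and run Algorithm~\ref{alg} with $\gamma_k=q\lambda_k/(\mu\Lambda_k)$. For any $N\ge1$, let $P_k=\Lambda_k/\Lambda_N$, $w_k=\lambda_k/\Lambda_N$ and $\widehat x=\sum_{k=1}^Nw_kx_k$. Then $F(\widehat x)\le\overline F_N:=\sum_{k=1}^Nw_kF(x_k)$, and
\begin{equation}\label{avg}
\overline F_N\le\frac{q^2}{4\mu(q-1)}\sum_{k=1}^Nw_k(1-P_{k-1})A_k^2+\frac{q^2}{2\mu}\sum_{k=1}^N\frac{w_k^2B_k^2}{P_k}.
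\end{equation}
In particular, take $q=2$ and $\Lambda_k=s_k^2$, where $s_k=\sum_{j\le k}H_j^{-2}$.
\begin{enumerate}
\item Under absolute inexactness, with $H_k^2=B_k^2+\Delta^2/4$,
\begin{equation}\label{harmabs}
\overline F_N\le\frac{\Delta^2}{2\mu}+\frac{8}{\mu\sum_{k=1}^NH_k^{-2}}.
\end{equation}
\item Under relative inexactness, with $H_k=B_k$,
\begin{equation}\label{harmrel}
\overline F_N\le\frac1\mu\left(\frac{\alpha^2}{(1-\alpha)^2}+\frac8N\right)\frac{N}{\sum_{k=1}^NB_k^{-2}}.
\end{equation}
\end{enumerate}
If $H_k=0$ in either case, then $x_k=x_*$ and the method stops.
\end{theorem}

\begin{proof}
The inequality $F(\widehat x)\le\overline F_N$ is Jensen's. Use Lemma~\ref{lem:step} with $p=p_{k-1}$, $P=P_k$, $J=qw_k$ and
\[
\theta=\theta_k=\frac{(q-1)w_k}{1-P_{k-1}+(q-1)w_k}\in(0,1).
\]
Then $(1-\theta)(1-P+J)=1-P_{k-1}$. It follows that the coefficient of $F(x_k)$ equals $w_k$, and that $(1-\theta)(P-J)=P_{k-1}-\theta$. Since $\V(p_{k-1},x_k)\ge\frac12(1-\theta)d^2$, the lemma gives
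\[
U_k+w_kF(x_k)\le U_{k-1}+(1-\theta)\big[qw_kA_kd-\mu\theta d^2\big]+\frac{q^2w_k^2B_k^2}{2\mu P_k}.
\]
The middle term on the right is at most
\[
\frac{(1-\theta)q^2w_k^2A_k^2}{4\mu\theta}=\frac{q^2w_k(1-P_{k-1})A_k^2}{4\mu(q-1)}.
\]
Summation over $k$ proves \eqref{avg}. We also note that
\begin{equation}\label{wid}
2\sum_{k=1}^Nw_k(1-P_{k-1})=2\sum_{k\le j}w_kw_j=1+\sum_{k=1}^Nw_k^2 .
\end{equation}

Now let $q=2$ and $\Lambda_k=s_k^2$. Then $\lambda_k=(s_k+s_{k-1})H_k^{-2}\le2s_kH_k^{-2}$, so
\begin{equation}\label{hsum}
\sum_{k=1}^N\frac{w_k^2H_k^2}{P_k}=\sum_{k=1}^N\frac{\lambda_k^2H_k^2}{s_N^2s_k^2}\le\frac{4}{s_N}.
\end{equation}

\textbf{(1)} By \eqref{avg}, \eqref{wid} and $P_k\le1$,
\[
\overline F_N\le\frac{\Delta^2}{2\mu}+\frac2\mu\sum_{k=1}^N\frac{w_k^2}{P_k}\Big(B_k^2+\frac{\Delta^2}{4}\Big),
\]
and \eqref{hsum} gives \eqref{harmabs}.

\textbf{(2)} Here $B_k\ge(1-\alpha)G_k$, so $A_k\le\frac{\alpha}{1-\alpha}H_k$. With $t_k=s_k/s_N$,
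\begin{align*}
s_Nw_k(1-P_{k-1})H_k^2&=(t_k+t_{k-1})(1-t_{k-1}^2)\\
&\le(t_k-t_{k-1})+2t_{k-1}(1-t_{k-1}^2).
\end{align*}
The last term is $0$ for $k=1$ and at most $1$ otherwise. Hence $\sum_kw_k(1-P_{k-1})H_k^2\le N/s_N$. Together with \eqref{avg} and \eqref{hsum}, this gives \eqref{harmrel}.
\end{proof}

\begin{remark}
Take $\lambda_k=k$, that is, $\gamma_k=\frac{2q}{\mu(k+1)}$. Under absolute inexactness, \eqref{avg} and \eqref{wid} give
\[
F(\widehat x)\le\frac{q^2}{8(q-1)}\Big(1+\frac{2(2N+1)}{3N(N+1)}\Big)\frac{\Delta^2}{\mu}+\frac{2q^2}{\mu N(N+1)}\sum_{k=1}^N\frac{kB_k^2}{k+1}.
\]
For $q=2$ the method is exactly that of \cite{AS}. When the $B_k$ are bounded, it therefore already reaches $\Delta^2/(2\mu)+\mathcal{O}(1/N)$. For $q=\sqrt2$ and every $N\ge2$, both terms improve on those of \eqref{oldabs}, and the coefficient of $\Delta^2/\mu$ tends to $(1+\sqrt2)/4<0.61$.
\end{remark}

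\begin{remark}
Estimate \eqref{harmabs} also gives an a priori complexity bound for non-Lipschitz functions. Assume, as in \cite{GL}, that $\|\nabla f\|_*^2\le M^2+LF$ on $Q$. The constants $M$ and $L$ need not be known. Put $\overline M^2=2M^2+(\frac94+\frac L\mu)\Delta^2$. Average the inequalities $H_k^2\le2M^2+2LF(x_k)+\frac94\Delta^2$ with weights $w_k$. Using $w_kH_k^2\ge s_k/s_N^2$ and \eqref{harmabs}, we get, for every $N$,
\[
\sum_{k=1}^Ns_k\le\overline M^2s_N^2+\frac{16L}{\mu}s_N .
\]
So at most $2\overline M^2a+32L/\mu$ indices satisfy $s_k\in[a/2,a)$. Sum this over the values $a=2^{-j}\cdot8/(\mu\varepsilon)$, $j\ge0$, that exceed $s_1$. It follows that $F(\widehat x)\le\Delta^2/(2\mu)+\varepsilon$ after
\[
\mathcal{O}\left(1+\frac{\overline M^2}{\mu\varepsilon}+\frac L\mu\log\Big(2+\frac{H_1^2}{\mu\varepsilon}\Big)\right)
\]
iterations.
\end{remark}

\section{Lower bounds}\label{sec:lower}

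We now show that \eqref{lastAB} is optimal. A \emph{setup} is a tuple $(\mathbf E,\|\cdot\|,Q,\psi)$ as in Section~\ref{sec:basics}. An \emph{instance} consists of $f$ and $\nabla f$ satisfying \eqref{rsc}, together with an oracle $\tn f$ such that $\|\tn f\|_*\le B$ on $Q$. A \emph{method} is deterministic and knows the setup and all parameters. It makes $N$ adaptive queries $x_1,\dots,x_N\in Q$, receives $\tn f(x_k)$ and the exact value $f(x_k)$, and returns any point $x_{N+1}\in Q$. Define
\[
R_N^{\rm abs}(\Delta,B)=\sup_{\text{setups}}\ \inf_{\text{methods}}\ \sup_{\text{instances}}\big(f(x_{N+1})-f(x_*)\big),
\]
where the instances have absolute inexactness $\Delta$. Define $R_N^{\rm rel}(\alpha,B)$ in the same way for relative inexactness $\alpha$.

\begin{theorem}\label{thm:lower}
Fix $\mu>0$ and $B>0$, and let $N\to\infty$.
\begin{enumerate}
\item For every fixed $\Delta\in(0,B)$,
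\[
R_N^{\rm abs}(\Delta,B)=\frac{\Delta^2}{2\mu}+\frac{\pi^2B^2}{2\mu N}+\mathcal{O}(N^{-4/3}).
\]
The lower bound already holds for a compact set $Q\subset\mathbb R^{4N+4}$ with the Euclidean norm and $\psi=\frac12\|\cdot\|_2^2$.
\item For every fixed $\alpha\in(0,1/2)$,
\[
R_N^{\rm rel}(\alpha,B)=\frac{\alpha^2B^2}{2\mu(1-\alpha)^2}+\frac{\pi^2B^2}{2\mu N}+\mathcal{O}(N^{-4/3}).
\]
\end{enumerate}
In both cases, Algorithm~\ref{alg} with the step sizes \eqref{steps} attains the expansion.
\end{theorem}

The proof refines the classical resisting oracle for a quadratic plus a maximum of linear functions \cite{NY,Nes}. We use the error to conceal the directions that the method has not yet seen.

\begin{proof}
\textbf{(1)} The upper bound is \eqref{lastAB}. For the lower bound we may take $\mu=1$; the general case follows by passing to $f(\mu x)/\mu$ on $Q/\mu$. All norms in this part are Euclidean.

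\emph{Step 1: the function.} Put
\begin{gather*}
n=N+1,\qquad m=\lceil N^{2/3}\rceil,\qquad h=\frac{\pi}{2(N+2m)},\\
\eta=\frac{6B}{\sqrt m},\qquad K=\frac{B-\Delta}{2},\qquad G=B\Big(1-\frac{4\eta}{K}\Big).
\end{gather*}
Let $N$ be so large that $G>0$. Then $\eta<K$ and $B-G\ge8\eta$. For $k=1,\dots,n$, set
\[
\varphi_k=(m+k-1)h,\qquad a_k=2Gh\cot\varphi_k,\qquad b_k=2Gh\tan\varphi_k .
\]
We have $0<a_k\le2G/(m+k-1)$ and $b_k=a_{n+1-k}$. Hence the vectors $a,b\in\mathbb R^n$ satisfy $\|a\|^2=\|b\|^2\le8G^2/m\le\eta^2/4$.

Write $x=(y,z)\in\mathbb R^{2n}\times\mathbb R^{2n}$, regard the two factors as orthogonal subspaces, and let
\[
Q=\{(y,z):\ \|y\|\le\eta,\ \|z\|\le\Delta\}.
\]
Let $\xi_1,\dots,\xi_n$ be orthonormal vectors in the first factor, and let $\zeta$ be a unit vector in the second. They will be chosen in Step~3. Put
\[
u_k=\sum_{i<k}a_i\xi_i,\qquad r_k=\Delta\zeta+\sum_{i\ge k}(a_i+b_i)\xi_i,\qquad\rho_k=\|r_k\|.
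\]
The numbers $\rho_k$ do not depend on the choice of the vectors, and
\begin{equation}\label{rho}
0\le\rho_k-\Delta\le\frac{\eta^2}{2\Delta}.
\end{equation}
Let $D(z)$ be the distance from $z$ to the ray $\{t\zeta:t\ge0\}$. Define the convex functions
\begin{align*}
\ell_0(x)&=KD(z)-\Delta\langle\zeta,z\rangle-B\eta,\\
\ell_k(x)&=-\Big\langle u_k+G\xi_k+\frac{\Delta}{\rho_k}r_k,\ x\Big\rangle,\qquad k=1,\dots,n,
\end{align*}
and
\[
f(x)=\tfrac12\|x\|^2+\tfrac12\|a\|^2+\max_{0\le k\le n}\ell_k(x).
\]
Let $j=j(x)$ be the smallest index that attains the maximum. Put $\nabla f(x)=x+\nabla\ell_j(x)$, where on the ray we use the subgradient $0$ of $D$. Then \eqref{rsc} holds with $\mu=1$.

\emph{Step 2: the oracle.} We first show that $\|\nabla f\|\le B+\Delta$ on $Q$. If $j=0$, this follows from
\begin{equation}\label{size0}
\|x\|+K\le\eta+\Delta+K\le B .
\end{equation}
Let $j\ge1$. By \eqref{rho}, $0\le\Delta-\Delta^2/\rho_j\le\eta^2/(2\Delta)$. The inequality $\ell_0(x)\le\ell_j(x)$ then gives
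\[
KD(z)\le B\eta+\Big(\frac\eta2+G+\eta\Big)\eta+\Big(\Delta-\frac{\Delta^2}{\rho_j}\Big)\Delta\le(B+G+2\eta)\eta\le2B\eta .
\]
Thus $D(z)\le(B-G)/2$, and so
\begin{equation}\label{size1}
G+3\eta+D(z)\le B .
\end{equation}
The first component of $\nabla f(x)$ has norm at most $G+3\eta$. The second is $z-(\Delta^2/\rho_j)\zeta$. Its norm is at most $D(z)+\Delta$, because both $(\Delta^2/\rho_j)\zeta$ and the projection of $z$ onto the ray lie in the segment $[0,\Delta\zeta]$. So again $\|\nabla f(x)\|\le B+\Delta$.

If $z\perp\zeta$, then $D(z)=\|z\|$, and we define
\begin{equation}\label{oracle}
\tn f(x)=\begin{cases}x-u_j-G\xi_j,&j\ge1,\\ x+Kz/\|z\|,&j=0,\end{cases}
\end{equation}
with $z/\|z\|=0$ when $z=0$. The error has norm $\Delta$, and $\|\tn f(x)\|\le B$ by \eqref{size1} and \eqref{size0}. At all other points, put $\tn f=\frac{B}{B+\Delta}\nabla f$. Every choice of $\xi_1,\dots,\xi_n,\zeta$ now gives an admissible instance.

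\emph{Step 3: the choice of the vectors.} Suppose that $x$ is orthogonal to $\xi_k,\dots,\xi_n$ and to $\zeta$. Then $\ell_i(x)=-\langle u_k,x\rangle$ for all $i\ge k$, so $j(x)\le k$. The values $\ell_0(x),\dots,\ell_{k-1}(x)$ depend only on $x$ and $\xi_1,\dots,\xi_{k-1}$. Hence $f(x)$ and $\tn f(x)$ are determined by $x$ and $\xi_1,\dots,\xi_k$.

Fix a method. When it produces $x_k=(y_k,z_k)$, $k\le n$, choose a unit vector $\xi_k$ orthogonal to $y_1,\dots,y_k$ and to $\xi_1,\dots,\xi_{k-1}$. This is possible because $2k-1<2n$. If $k\le N$, give the reply determined above. At the end, choose $\zeta$ orthogonal to $z_1,\dots,z_n$. Each $x_k$ is then orthogonal to $\xi_k,\dots,\xi_n,\zeta$, so all replies agree with the final instance. As $\|u_n\|\le\|a\|$, the output $x_n$ satisfies
\begin{equation}\label{out}
f(x_n)\ge\tfrac12\|x_n\|^2+\tfrac12\|a\|^2-\langle u_n,x_n\rangle\ge0 .
\end{equation}

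\emph{Step 4: the optimal value.} The point $r_1$ belongs to $Q$. Put $v_k=\frac12\|r_1\|^2+\frac12\|a\|^2+\ell_k(r_1)$, so that $f(r_1)=\max_kv_k$. For $k\ge1$ we have $\|r_1-u_k\|^2=\rho_k^2+\sum_{i<k}b_i^2$ and $\langle r_k,r_1\rangle=\rho_k^2$. Therefore
\begin{equation}\label{vk}
v_k=-\frac{\Delta^2}{2}+\frac{(\rho_k-\Delta)^2}{2}+\frac12\sum_{i\ge k}a_i^2+\frac12\sum_{i<k}b_i^2-G(a_k+b_k).
\end{equation}
Since $\cot^2$ decreases and $\tan^2$ increases on $(0,\pi/2)$,
\begin{align*}
\frac12\sum_{i>k}a_i^2&\le2G^2h\int_{\varphi_k}^{\pi/2}\cot^2t\,dt=Ga_k-2G^2h\Big(\frac\pi2-\varphi_k\Big),\\
\frac12\sum_{i<k}b_i^2&\le2G^2h\int_0^{\varphi_k}\tan^2t\,dt=Gb_k-2G^2h\varphi_k .
\end{align*}
Using also \eqref{rho} and $a_k\le2B/m$, we obtain
\[
v_k\le-\frac{\Delta^2}{2}-\pi G^2h+\frac{2B^2}{m^2}+\frac{\eta^4}{8\Delta^2}.
\]
This bound holds for $k=0$ as well, because $v_0\le-\frac{\Delta^2}{2}+\eta^2-B\eta\le-\frac{\Delta^2}{2}-G\eta$ and $\pi Gh\le\frac{\pi^2B}{4m}\le\eta$. With \eqref{out} and $f(x_*)\le f(r_1)$, we conclude that
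\[
f(x_{N+1})-f(x_*)\ge\frac{\Delta^2}{2}+\frac{\pi^2G^2}{2(N+2m)}-\frac{2B^2}{m^2}-\frac{162B^4}{\Delta^2m^2}.
\]
Here $G=B-\mathcal{O}(N^{-1/3})$, $m/N=\mathcal{O}(N^{-1/3})$ and $m^{-2}\le N^{-4/3}$. This proves (1).

\textbf{(2)} Put $M=B/(1-\alpha)$ and $\Delta=\alpha M$. Then $M=B+\Delta$ and $0<\Delta<B$. An instance with relative inexactness $\alpha$ has $\|\nabla f\|_*\le M$, so it has absolute inexactness $\Delta$. The upper bound therefore follows from \eqref{lastAB}.

For the lower bound, add one coordinate to the instances of part (1). Use the norm $\|x\|_2+|t|$, whose dual norm is $\max\{\|g\|_2,|\nu|\}$. Take the set $Q\times\{0\}$, the prox-function $\frac12\|x\|_2^2$, which is $1$-strongly convex on this set, and the objective $f(x)+Mt$. Its subgradient $(\nabla f(x),M)$ has dual norm exactly $M$. The reply $(\tn f(x),B)$ has dual norm $B$, and its error has dual norm $\Delta=\alpha M$. So the instance has relative inexactness $\alpha$. The extra coordinate of the reply is constant and carries no information. Hence the lower bound of part (1) applies.
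\end{proof}

\begin{remark}
A simpler choice gives a bound for every $N$ and every $\Delta\in[0,B)$. Omit $\ell_0$, take $G=(B-\Delta)/2$, $a_k=0$, $b_k=G/n$, $\eta=G/\sqrt n$, and use the first formula of \eqref{oracle} on all of $Q$. The replies have norm at most $\eta+\Delta+G\le B$. Since $(\rho_k-\Delta)^2\le\sum_{i\ge k}b_i^2$, identity \eqref{vk} gives $v_k\le-\Delta^2/2-G^2/(2n)$. Thus
\[
\frac{(B-\Delta)^2}{8\mu(N+1)}\le R_N^{\rm abs}(\Delta,B)-\frac{\Delta^2}{2\mu}\le\frac{\pi^2B^2}{2\mu N}.
\]
\end{remark}

\begin{remark}
With exact subgradients, the coefficient $\pi^2/8$ is attainable in the Euclidean setup \cite{ZZX}. By Theorem~\ref{thm:lower}(1), the optimal Euclidean coefficient is $\pi^2/2$ for every fixed $\Delta\in(0,B)$. So an arbitrarily small persistent error not only creates a floor, but also makes the asymptotic approach to it at least four times slower.
\end{remark}

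\section{Conclusions}

For relatively strongly convex functions, mirror descent approaches the optimal error floor $\Delta^2/(2\mu)$ at the rate $\pi^2B^2/(2\mu N)$, and no deterministic method has a better asymptotic constant. The same holds for relative errors of level below $1/2$. The underlying estimates need neither Lipschitz continuity nor a bounded feasible set. Their horizon-free versions have larger constants but depend only on harmonic means of the observed squared norms.

Our lower bounds use a dimension that grows with $N$, and the one for relative errors uses a non-Euclidean norm. We have not determined the sharp constants for randomized methods, or in the ranges $\Delta\ge B$ and $\alpha\ge1/2$, where \eqref{last} and \eqref{avg} remain valid.

\end{document}
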